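# THE PRICE OF INCREMENTAL ALLOCATION UNDER SEVERAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A failure functional $F(q)=\int_X d(x,q(x))\,\mu(dx)$ is to be minimized subject to $k$ constraints $\int_X c_j(x,q(x))\,\mu(dx)\le v_j$. A *schedule* assigns a feasible allocation to each budget vector $v$, in such a way that effort never decreases when a budget increases. Its *ratio* is the largest factor by which it exceeds the minimum of $F$. Suppose that $d$ is nonnegative and decreasing in effort and that each $c_j$ is increasing. Under compactness, continuity and integrability assumptions, but without convexity, it is shown that some schedule has ratio at most $25\sqrt{k\log_2 4k}$. If $\mu$ may have atoms, this order is best possible. For linear functionals with no limit on the effort that may be withheld, the worst-case ratio is found exactly. It is the supremum $\Lambda(k)$ of the normalized sum of the spectral radii of the color classes in a $k$-coloring of a complete graph. This constant is $4/3$ for two constraints and is asymptotic to $\sqrt k$. For nonatomic $\mu$ and nonlinear functionals, the worst-case ratio lies between $\Lambda(k)$ and the general bound.

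## 1. Introduction

Effort that has been spent cannot be recalled. This paper studies how much that fact can cost when effort draws on several resources whose future supply is unknown.

The question comes from search theory. A stationary target has probability density $f$ on $X$. Effort density $y$ at $x$ finds a target located there with probability $b(x,y)$, and it consumes $c_j(x,y)$ of the $j$th resource. With budgets $v=(v_1,\dots,v_k)$, the least probability of failure is

$$F^*(v)=\inf\Big\{\int_X f(x)[1-b(x,q(x))]\,\mu(dx):\ \int_X c_j(x,q(x))\,\mu(dx)\le v_j,\ 1\le j\le k\Big\}.\tag{1.1}$$

For $k=1$ and the exponential law $b(x,y)=1-e^{-y}$, Koopman [6] noticed that spending each increment of budget optimally yields an optimal total. Stone [10, Theorem 3.1] proved this for nonatomic $\mu$ and increasing costs. He also constructed a uniformly optimal schedule, that is, an increasing family of allocations which is optimal at each budget [10, Theorem 4.3]. With two resources, such as money and time, he showed that incremental optimality no longer implies total optimality, even for linear functionals [10, Example 3.3].

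This leaves open what a planner with several resources can guarantee. Spending each increment optimally guarantees nothing: with two constraints it can exceed (1.1) by an arbitrarily large factor. Nor can any method secure a fixed fraction of the optimal probability of detection (Example 4.2).

We show that the probability of failure can nevertheless be controlled, by a factor that depends on $k$ alone. Under the assumptions of §2, Theorem 3.3 gives one schedule, increasing in every budget, whose failure probability at every $v$ is at most

$$25\sqrt{k\log_2 4k}\;F^*(v).$$

The resources may therefore arrive in any order and in any amounts. The bound does not depend on the prior, the detection function, the costs or the number of increments. Theorem 4.1 gives a lower bound of the same order on a finite search space with indivisible cells. Example 4.3 shows that a factor $(1+\sqrt k)/2$ is unavoidable even if $\mu$ is nonatomic and the allocation may depend on the history of the budgets.

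Section 5 treats linear functionals, the setting of Stone's counterexample, when there is no limit on the effort that may be withheld. Here the logarithm disappears, and Theorem 5.2 identifies the best factor for every $k$ with a constant $\Lambda(k)$ of spectral graph theory. For two constraints the factor is $4/3$. On a finite search space with linear costs, the upper bound $\Lambda(k)+\varepsilon$ also holds for the definite range law near exhaustive search and for the exponential law at large budgets (Corollary 5.3). For nonatomic $\mu$ and general nonlinear functionals, our upper and lower bounds differ by a factor of order $\sqrt{\log k}$. We have not closed that gap.

The closest earlier result known to us is that of Jia, Lin, Noubir, Rajaraman and Sundaram [4] on universal set cover. In our terms it concerns indivisible cells, costs equal to 0 or 1, and two budget levels for each resource. They obtain the bounds $O(\sqrt{k\log k})$ and $\Omega(\sqrt k)$ by balancing sets that serve many constraints against sets that serve one, and we use that idea. Treating each budget level as a separate constraint would make their bound grow with the number of levels. We remove this dependence by means of a voting theorem of Jiang, Munagala and Wang [5]. Our lower bound uses several levels and does not settle their two-level problem.

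Bertsimas and Goyal [2] obtain a square-root bound for affine rules in robust linear programming, but they compare worst-case costs and do not require monotonicity. Work on incremental approximation, such as [3] and [7], concerns one chain of budgets known in advance; compare Remark 3.4. The duality in §5 parallels that for maximal projection constants (see [1]). The evaluation of $\Lambda(2)$ is Terpai's theorem [11], conjectured by Nikiforov [8].

## 2. Definitions and standing assumptions

As in [10], $X$ is a Borel subset of a complete separable metric space, and $\mu$ is a $\sigma$-finite Borel regular measure on $X$. We allow $\mu$ to have atoms. Vector inequalities are componentwise, $\mathbf e_j$ is the $j$th unit vector, and "increasing" and "decreasing" have their weak meanings.

For each $x$, let $Y(x)$ be a nonempty compact subset of the extended real line, with least element $T(x)$ and greatest element $U(x)$. The set $\Omega=\{(x,y):y\in Y(x)\}$ is Borel, and $d,c_1,\dots,c_k$ are Borel functions on $\Omega$. An *allocation* is a measurable function $q$ with $q(x)\in Y(x)$ for all $x$. Both $T$ and $U$ are allocations; see the proof of [10, Lemma 4.2]. Put

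$$F(q)=\int_X d(x,q(x))\,\mu(dx),\qquad C_j(q)=\int_X c_j(x,q(x))\,\mu(dx),\qquad C=(C_1,\dots,C_k).$$

In §§3 and 4 we assume the following.

(A) The function $d(x,\cdot)$ is nonnegative, decreasing and right-continuous, and $F(T)<\infty$.

(B) Each $c_j(x,\cdot)$ is increasing and continuous with values in $(-\infty,\infty]$, and $c_j(\cdot,T(\cdot))$ is integrable.

In search problems $d=f(1-b)$. For an effectiveness density $e$ as in [10, Theorem 4.3], one may take $d(x,y)=e(x,U(x))-e(x,y)$.

For $v\in\mathbb R^k$ with $v\ge C(T)$, let $F^*(v)=\inf\{F(q):C(q)\le v\}$. A *schedule* assigns to each such $v$ an allocation $\eta_v$ so that

$$C(\eta_v)\le v,\qquad\text{and}\qquad v\le v'\ \text{ implies }\ \eta_v\le\eta_{v'}.$$

It has *ratio at most* $\rho$ if $F(\eta_v)\le\rho F^*(v)$ for all $v$. Ratio 1 is uniform optimality.

A *policy* is shown budgets $v^1\le v^2\le\cdots$ one at a time. It chooses allocations $q_1\le q_2\le\cdots$ with $C(q_i)\le v^i$, where $q_i$ depends only on $v^1,\dots,v^i$. It has ratio at most $\rho$ if $F(q_i)\le\rho F^*(v^i)$ for every budget sequence and every $i$. A schedule of ratio at most $\rho$ gives such a policy.

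Multiplying $d$ by a positive constant changes no ratio, so we do not normalize the priors in examples.

## 3. Existence of nearly optimal schedules

The schedule will be built from pointwise infima. If $\mathcal G$ is a nonempty countable family of allocations, then $\inf\mathcal G$ is an allocation because each $Y(x)$ is compact. By (A), its failure density is the supremum of those of the members of $\mathcal G$. Hence

$$F(\inf\mathcal G)\le\sum_{q\in\mathcal G}F(q),\qquad C_j(\inf\mathcal G)\le\inf_{q\in\mathcal G}C_j(q).\tag{3.1}$$

Lemma 3.1 supplies compactness. Lemma 3.2 supplies the allocations that the constraints will share.

**LEMMA 3.1.** *Assume* (A) *and* (B). *For every sequence of allocations there are a subsequence $(q_n)$ and an allocation $q$ such that $F(q)\le\lim F(q_n)$ and $C_j(q)\le\lim C_j(q_n)$ for all $j$, the limits existing in the extended reals.*

*Proof.* We use Fatou's lemma in several dimensions [9]. It states that if $g_n$ are integrable functions with values in $\mathbb R^m_+$ and $\int g_n$ converges, then there is an integrable $g$ such that $\int g\le\lim\int g_n$ and, for almost every $x$, $g(x)$ is a limit point of $(g_n(x))$.

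Pass to a subsequence along which $F$ and all $C_j$ have limits. Fix an integrable $w>0$. Let the coordinates of $g_n(x)$ be

$$w(x)\big(\tfrac\pi2+\arctan q_n(x)\big),\qquad d(x,q_n(x)),\qquad c_j(x,q_n(x))-c_j(x,T(x)),$$

where $j$ runs over the indices for which $\lim C_j(q_n)<\infty$. Along a further subsequence the integrals are finite and converge, so we obtain $g$.

The first coordinate of $g$ determines a measurable function $q$. For almost every $x$, some subsequence satisfies both $q_n(x)\to q(x)$ and $g_n(x)\to g(x)$. Then $q(x)\in Y(x)$; on the exceptional null set put $q=T$. Since $d(x,\cdot)$ and $c_j(x,\cdot)$ are lower semicontinuous, the other coordinates of $g(x)$ are at least the corresponding expressions at $q(x)$. Integration proves the lemma. ∎

In particular, the infimum defining $F^*(v)$ is attained.

**LEMMA 3.2.** *Assume* (A) *and* (B), *and let $K>0$. There is a finite family $Z$ of allocations such that $\sum_{z\in Z}F(z)\le K$ and, for every allocation $q$,*

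$$\#\Big\{j:\ C_j(q)<\min_{z\in Z}C_j(z)\Big\}\le\frac{32\,k\,F(q)}{K}.\tag{3.2}$$

*The minimum over an empty family is $\infty$.*

*Proof.* Theorem 1 of [5] states the following. Suppose finitely many candidates have positive weights, and each of $k$ voters weakly orders the sets of candidates, never preferring a set to one of its supersets. Then there is a set $S$ of total weight at most $K$ such that, for each nonempty set $S'$ of total weight $K'$, fewer than $32kK'/K$ voters strictly prefer $S'$ to $S$.

Choose allocations $q_1,q_2,\dots$ so that every tail of the sequence $(C(q_m),F(q_m))$ is dense in the range of $(C,F)$, regarded as a subset of $(-\infty,\infty]^k\times\mathbb R$. Give $q_m$ the weight $w_m=F(q_m)+1/m$. Let voter $j$ rank sets by the minimum of $C_j$ over their members, smaller values being preferred.

Applying the theorem to the first $n$ candidates gives a family $Z^n$ of weight at most $K$. Writing $z_j^n=\min_{Z^n}C_j$, we have

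$$\#\{j:C_j(q_m)<z_j^n\}<32kw_m/K\qquad\text{for }m\le n.\tag{3.3}$$

By keeping only one favorite of each voter, we may assume $|Z^n|\le k$. Pass to a subsequence on which $|Z^n|$ is constant, list the members, and apply Lemma 3.1 to each position in turn. This gives a family $Z$ with $\sum_ZF\le K$ and $z_j:=\min_ZC_j\le\lim z_j^n$.

Let $q$ be an allocation, let $J=\{j:C_j(q)<z_j\}$, and let $\varepsilon>0$. By density, some $m$ satisfies $w_m<F(q)+\varepsilon$ and $C_j(q_m)<z_j$ for all $j\in J$. For large $n$ in the subsequence, $C_j(q_m)<z_j^n$ for all $j\in J$. Thus (3.3) gives $|J|\le32k(F(q)+\varepsilon)/K$, and (3.2) follows. ∎

**THEOREM 3.3.** *Under* (A) *and* (B), *there is a schedule of ratio at most $25\sqrt{k\log_2 4k}$.*

*Proof.* Put $a=\sqrt{8k\log_2 4k}$. For each integer $t$, let $Z_t$ be given by Lemma 3.2 with $K=a2^t$, and let $z_j(t)=\min_{Z_t}C_j$.

If some allocation has $F\le2^t$, let $o_{j,t}$ minimize $C_j$ among such allocations. A minimizer exists by Lemma 3.1. Likewise, if some allocation has $F=0$, let $\mathcal O$ consist of one minimizer of each $C_j$ among those allocations. Otherwise let $\mathcal O$ be empty.

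For a budget $v$, put $n(v)=\lceil\log_2F^*(v)\rceil$, with $n(v)=-\infty$ if $F^*(v)=0$. Define

$$\mathcal G(v)=\mathcal O\ \cup\bigcup_{t\le n(v)}\Big(Z_t\cup\{o_{j,t}:\ v_j<z_j(t)\}\Big),\qquad \eta_v=\inf\mathcal G(v),\tag{3.4}$$

omitting those $o_{j,t}$ that do not exist.

*Feasibility.* Let $q_v$ attain $F^*(v)$. If $F^*(v)=0$, then $\mathcal G(v)=\mathcal O$ contains, for each $j$, an allocation with $C_j\le C_j(q_v)\le v_j$. By (3.1), $C(\eta_v)\le v$ and $F(\eta_v)=0$.

If $F^*(v)>0$, take $t=n(v)$ and fix $j$. When $z_j(t)\le v_j$, a member of $Z_t$ satisfies the $j$th constraint. Otherwise $o_{j,t}$ exists, belongs to $\mathcal G(v)$, and satisfies $C_j(o_{j,t})\le C_j(q_v)\le v_j$. So $\mathcal G(v)$ is nonempty and $C(\eta_v)\le v$.

*Monotonicity.* Let $v\le v'$. Then $n(v')\le n(v)$, and $v'_j<z_j(t)$ implies $v_j<z_j(t)$. Hence $\mathcal G(v')\subset\mathcal G(v)$ and $\eta_v\le\eta_{v'}$.

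*The ratio.* Let $V=F^*(v)>0$, so that $2^{n(v)}<2V$. We estimate the sum in (3.1). The families $Z_t$ contribute at most $\sum_{t\le n(v)}a2^t<4aV$.

Since $C(q_v)\le v$, inequality (3.2) shows that at most $32kV/(a2^t)$ indices $j$ have $v_j<z_j(t)$. The allocations $o_{j,t}$ with a given $t$ therefore contribute at most

$$\min\{k2^t,\ 32kV/a\}.$$

The terms with $2^t\le V/k$ sum to at most $2V$. The remaining terms have $V/k<2^t<2V$, and there are at most $\log_24k$ of them. Consequently

$$\frac{F(\eta_v)}{V}\le4a+2+\frac{32k\log_24k}{a}=8a+2\le25\sqrt{k\log_24k}.\qquad∎$$

*Remark* 3.4. If a sequence $v^1\le v^2\le\cdots$ with $F^*(v^i)>0$ is known in advance, the familiar doubling argument (see [7]) gives the factor 4 for every $k$. For each value $t$ taken by $n(v^i)$, let $g_t$ be optimal for the first budget with that value, and use $q_i=\inf\{g_t:t\le n(v^i)\}$. The growth with $k$ established below is thus caused by uncertainty about the budgets to come.

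## 4. Lower bounds

The logarithm in Theorem 3.3 came from a sum over scales. In the following problem all of those scales contribute at once.

**THEOREM 4.1.** *For every $k\ge4$ there is a search problem with $k$ constraints, finite $X$, $Y(x)=\{0,1\}$ and $b(x,y)=y$, in which every schedule has ratio at least $\frac1{51}\sqrt{k\log_2k}$.*

*Proof.* Let $L$ be the largest integer with $L4^L\le k$. We use $L4^L$ constraints and give the others zero cost.

The cells are the pairs $x=(i,w)$, where $1\le i\le2L$ and $w$ is a binary word of length $2L$. The cell $(i,w)$ has prior mass $2^i$. The constraints are the triples $j=(m,\alpha,\beta)$, where $1\le m\le L$ and $\alpha,\beta$ are binary words of lengths $L+m$ and $L-m$. Define

$$h_j(i,w)=\begin{cases}i&\text{if }w\text{ begins with }\alpha,\\ i-m&\text{if }w\text{ begins with }\beta\text{ but not with }\alpha,\\ -\infty&\text{otherwise.}\end{cases}$$

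Let $c_j(x,y)=yM^{h_j(x)}$, where $M=|X|+1$ and $M^{-\infty}=0$.

Suppose a schedule has ratio at most $\rho$. For $0\le r\le C(U)$, let $O(r)$ be the set of cells it leaves unsearched at budget $C(U)-r$. Then $O(r)$ increases with $r$, and $\sum_{x\in O(r)}M^{h_j(x)}\ge r_j$.

For $x=(i,w)$, put $r^x=(M^{h_j(x)})_j$. Searching every cell except $x$ is feasible at budget $C(U)-r^x$. Therefore

$$O(r^x)\text{ has prior mass at most }\rho\,2^i.\tag{4.1}$$

Fix $j=(m,\alpha,\beta)$ and $h\in\{1,\dots,L\}$. The cells with $h_j<h$ have total $j$th cost less than $M^h$. So we may choose a cell $g=g(j,h)$ in $O(M^h\mathbf e_j)$ with $h_j(g)\ge h$. By monotonicity,

$$g(j,h)\in O(r^x)\quad\text{whenever }h_j(x)\ge h.\tag{4.2}$$

Write $g=(i_g,w_g)$. We make charges on account of $g$ in one of two ways.

(I) If $w_g$ begins with $\alpha$, then $i_g\ge h$. Charge $2^h$ to each of the $2^{L+m}$ cells $(h+m,w)$ whose word begins with $\beta$.

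(II) Otherwise $w_g$ begins with $\beta$ and $i_g\ge h+m$. Charge $2^{h+m}$ to each of the $2^{L-m}$ cells $(h,w)$ whose word begins with $\alpha$.

In both cases each charge is at most $2^{i_g}$, and each charged cell $x$ has $g\in O(r^x)$ by (4.2).

Now fix two cells $x=(i,w)$ and $g$. For each $m$, at most one pair $(j,h)$ makes a charge of type (I) to $x$ on account of $g$. Indeed, $\alpha$ is determined by $w_g$, $\beta$ is determined by $w$, and $h=i-m$. The amounts $2^{i-m}$ are distinct powers of 2, none exceeding $2^{i_g}$, so they total less than $2\cdot2^{i_g}$. The same holds for type (II), where $\alpha$ is determined by $w$, $\beta$ by $w_g$, $h=i$, and the amounts are $2^{i+m}$. By (4.1), the total charge to $x$ is at most $4\rho2^i$.

Divide the charges to each cell by its prior mass, and sum over all cells. The result is at most $4\rho|X|=8\rho L4^L$. On the other hand, each of the $L^24^L$ pairs $(j,h)$ contributes exactly $2^L$, whichever type it has. Hence $\rho\ge L2^L/8$.

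Finally, $k<(L+1)4^{L+1}$ gives $k<8L4^L$ and $\log_2k<5L$. Thus $(L2^L)^2>k\log_2k/40$, and the theorem follows because $8\sqrt{40}<51$. ∎

In the next two examples, $\mu$ is Lebesgue measure and a cell is an interval of length one. The *definite range law* is $b(x,y)=y$ on $Y(x)=[0,1]$.

*Example* 4.2. Use the definite range law on two cells, with prior densities $1$ and $\varepsilon$ and cost densities $(y,y)$ and $(y,0)$. At budget $(1,0)$ the optimal allocation searches the second cell and exhausts the first resource. If the budget rises to $(1,1)$, nothing can be added. The incrementally optimal sequence then has $F=1$, although $F^*\le\varepsilon$.

To see why we compare failure probabilities, take cells $i=1,\dots,n$ with prior densities $R^i$ and cost densities $(y,R^{2i}y)$, where $R$ is large. At budget $v^i=(1,R^{2i})$ one can detect mass $R^i$. Consider any increasing feasible sequence, and let $y_i$ be its effort in cell $i$ at stage $i$. At that stage, the earlier cells yield at most $R^{i-1}$ by the first constraint, and the later cells yield at most $R^{i-1}$ by the second. Since $\sum y_i\le1$, some stage attains at most the fraction $1/n+2/R$ of the optimal detection probability.

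*Example* 4.3. Take cells $X_0,\dots,X_k$, and let $c_j(x,y)=y$ on $X_0\cup X_j$ and $0$ elsewhere.

First use the definite range law, with $f=\sqrt k$ on $X_0$ and $f=1$ elsewhere. Present a policy with $v^1=(1,\dots,1)$, for which $F^*\le\sqrt k$. Choose $j\ge1$ to minimize $\int_{X_j}(1-q_1)$, and call the minimum $s$. Then raise every budget except the $j$th to 2, so that $F^*\le1$. The $j$th constraint gives

$$F(q_1)\ge(1-s)\sqrt k+sk,\qquad F(q_2)\ge s+(1-s)\sqrt k.$$

The two ratios sum to at least $1+\sqrt k$. Hence every policy has ratio at least $(1+\sqrt k)/2$.

Next use the exponential law on $Y(x)=[0,\infty]$, with $f=1$. Let $v^1=(2B,\dots,2B)$, where $2B\ge\ln k$. Putting $B-\frac12\ln k$ on $X_0$ and $B+\frac12\ln k$ elsewhere shows that $F^*(v^1)\le2\sqrt k\,e^{-B}$. Choose $j\ge1$ to maximize $\int_{X_j}q_1$, and call the maximum $B+s$. Then raise every budget except the $j$th. As those budgets tend to infinity, $F^*(v^2)\le 2e^{-B}+o(1)$. Jensen's inequality gives

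$$F(q_1)\ge ke^{-B-s},\qquad F(q_2)\ge e^{-B+s}.$$

Multiplying the two ratios shows that every policy has ratio at least $k^{1/4}/2$. In particular, a strictly concave detection function does not restore total optimality, in agreement with the expectation expressed in [10, Example 3.3].

## 5. The best ratio for linear functionals

Let $\lambda(A)$ denote the largest eigenvalue of a symmetric matrix $A$. Define

$$\Lambda(k)=\sup\ \frac1n\sum_{j=1}^k\lambda(A_j),\tag{5.1}$$

where the supremum is over all $n$ and all symmetric $n\times n$ matrices $A_1,\dots,A_k$ of zeros and ones whose sum is the matrix of ones. The $A_j$ are the color classes of a $k$-coloring of the edges of a complete graph with loops.

**LEMMA 5.1.** *We have*

$$\Lambda(k)=\sup\ \frac1n\sum_{u,w=1}^n\max_j\,a_j(u)a_j(w),\tag{5.2}$$

*where the supremum is over all $n$ and all nonnegative Euclidean unit vectors $a_1,\dots,a_k\in\mathbb R^n$. Moreover $\Lambda(1)=1$, $\Lambda(2)=4/3$, $\Lambda(k)\le\sqrt k$, and $\Lambda(k)/\sqrt k\to1$.*

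*Proof.* By the Perron–Frobenius theorem, $\lambda(A_j)$ is the maximum of $a_j^{\mathsf T}A_ja_j$ over nonnegative unit vectors. Maximizing first over the coloring gives (5.2).

The sum of the squared entries of all the $A_j$ is $n^2$, so $\sum_j\lambda(A_j)^2\le n^2$. The Cauchy–Schwarz inequality gives $\Lambda(k)\le\sqrt k$, with equality for $k=1$.

Let $s$ be prime and $n=k=s^2+s+1$. Take the $a_j$ to be the normalized indicators of the lines of a projective plane of order $s$. Every pair of points lies on a line, so (5.2) gives $\Lambda(k)\ge k/(s+1)>s$. Since $\Lambda$ is increasing and the ratio of consecutive primes tends to 1, we obtain $\Lambda(k)/\sqrt k\to1$.

The vectors $(2,1,1)/\sqrt6$ and $(0,1,1)/\sqrt2$ show that $\Lambda(2)\ge4/3$. Terpai [11] proved that the spectral radii of a simple graph on $n$ vertices and of its complement sum to at most $4n/3$. Given $A_1$ and $A_2$, replace each index by $t$ copies, which multiplies each $\lambda(A_j)$ by $t$. Then delete the diagonal, which lowers each by at most 1. Thus $t(\lambda(A_1)+\lambda(A_2))-2\le4nt/3$, and letting $t\to\infty$ proves $\Lambda(2)\le4/3$. ∎

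It is now convenient to work with what an allocation leaves undone. Let $f>0$ be measurable, and for measurable $p\ge0$ put $H(p)=\int_Xfp\,d\mu$. A *homogeneous problem* consists of nonnegative functionals $S_1,\dots,S_k$ on $\{p\ge0:H(p)<\infty\}$. Each $S_j$ is increasing, positively homogeneous, superadditive and not identically zero, and $S_j\le\kappa H$ for some constant $\kappa$. For $r\in\mathbb R^k_+$, let

$$N(r)=\inf\{H(p):S(p)\ge r\}.$$

A schedule is now an increasing map $r\mapsto p_r$ with $S(p_r)\ge r$. It has ratio at most $\rho$ if $H(p_r)\le\rho N(r)$ for all $r$.

The problem is *linear* if $S_j(p)=\int_Xa_jp\,d\mu$ with $0\le a_j\le\kappa f$. This is the search problem with the definite range law and costs $a_j(x)y$, written in the variables $p=1-q$ and $r=C(U)-v$, with the bound $p\le1$ removed.

**THEOREM 5.2.** (a) *For every homogeneous problem and every $\varepsilon>0$, there are functions $\varphi_1,\dots,\varphi_k\ge0$ such that*

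$$p_r=\max_j\,r_j\varphi_j\tag{5.3}$$

*is a schedule of ratio at most $(1+\varepsilon)\Lambda(k)$.*

(b) *For every $\rho<\Lambda(k)$, there is a linear problem with no schedule of ratio at most $\rho$. One may take either $X$ finite or $\mu$ nonatomic. The conclusion persists if the bound $p\le1$ is imposed and the schedule is required only on a neighborhood of $r=0$.*

*Proof.* (a) The function $N$ is finite, increasing, positively homogeneous and subadditive, and $N(r)\ge\max_jr_j/\kappa$. Hence $\Sigma=\{r:N(r)=1\}$ is bounded.

Round the coordinates of each point of $\Sigma$ up to multiples of a small $\delta>0$. This gives a finite set $R$ such that every point of $\Sigma$ lies below a point of $R$, and $N<1+\varepsilon$ on $R$. For each $j$, some $u\in R$ has $u_j>0$. For $u\in R$, choose $p^u$ with $S(p^u)\ge u$ and $H(p^u)\le1+\varepsilon$.

Let $\mathcal A$ be the set of arrays $\gamma_j(u)\ge0$ such that $\sum_{u\in R}\gamma_j(u)u_j=1$ for each $j$, and $\gamma_j(u)=0$ when $u_j=0$. This set is compact and convex. For $w\in R$, the function

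$$g(\gamma,w)=\sum_{u\in R}\max_j\,w_j\gamma_j(u)$$

is continuous and convex in $\gamma$.

Let $\nu$ be a probability vector on $R$ with positive rational entries. Put $\sigma_j^2=\sum_u\nu(u)u_j^2$ and $\gamma_j(u)=\nu(u)u_j/\sigma_j^2$. Then $\gamma\in\mathcal A$, and

$$\sum_w\nu(w)g(\gamma,w)=\sum_{u,w}\nu(u)\nu(w)\max_j\frac{u_j}{\sigma_j}\frac{w_j}{\sigma_j}\le\Lambda(k).$$

To see the inequality, let $n$ be a common denominator of $\nu$, repeat each $u$ exactly $n\nu(u)$ times, and apply (5.2) with $a_j(u)=u_j/(\sigma_j\sqrt n)$.

By continuity, $\min_{\gamma}\sum_w\nu(w)g(\gamma,w)\le\Lambda(k)$ for every probability vector $\nu$. The minimax theorem now gives a single $\gamma\in\mathcal A$ with $g(\gamma,w)\le\Lambda(k)$ for all $w\in R$.

Set $\varphi_j=\sum_u\gamma_j(u)p^u$. Superadditivity and homogeneity give $S_j(\varphi_j)\ge1$, so (5.3) is a schedule. If $r\in\Sigma$ and $r\le w\in R$, then

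$$p_r\le\sum_{u\in R}\Big(\max_jw_j\gamma_j(u)\Big)p^u.$$

Therefore $H(p_r)\le(1+\varepsilon)g(\gamma,w)\le(1+\varepsilon)\Lambda(k)$. Homogeneity extends the ratio bound to all $r$.

(b) Choose matrices as in (5.1) such that the numbers $\theta_j=\lambda(A_j)/n$ satisfy $\sum_j\theta_j>\rho$. Choose nonzero vectors $a_j\ge0$ with $A_ja_j=n\theta_ja_j$. Let $X$ consist of $n$ cells of measure one, either points or intervals. Put $f=1$, and regard $a_j$ as a function that is constant on each cell.

For a cell $w$, let $r^w=(a_1(w),\dots,a_k(w))$. Taking $p=t$ on this cell and $p=0$ elsewhere shows that $N(tr^w)\le t$.

Suppose $p_r$ is a schedule of ratio at most $\rho$. Let $\phi_j(s,u)$ be the integral of $p_{s\mathbf e_j}$ over cell $u$. This is increasing in $s$, and

$$\sum_ua_j(u)\phi_j(s,u)\ge s.\tag{5.4}$$

Since $tr^w\ge ta_j(w)\mathbf e_j$ for every $j$, and $\sum_jA_j(u,w)=1$, monotonicity gives

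$$\rho t\ge H(p_{tr^w})\ge\sum_u\sum_jA_j(u,w)\,\phi_j(ta_j(w),u).\tag{5.5}$$

The schedule need not be homogeneous, so we average over scales. Let $\alpha$ and $\beta$ be the least and greatest positive entries of the vectors $a_j$. Fix $\tau\in(0,1]$, let $0<\delta<\alpha\tau/\beta$, and put

$$\psi_j(u)=\int_{\beta\delta}^{\alpha\tau}\phi_j(s,u)\,\frac{ds}{s^2}.$$

The substitution $s=ta_j(w)$ gives

$$\int_\delta^\tau\phi_j(ta_j(w),u)\,\frac{dt}{t^2}\ge a_j(w)\psi_j(u),$$

and this inequality is trivial when $a_j(w)=0$. Integrate (5.5) against $dt/t^2$ over $[\delta,\tau]$ and average over $w$. Using the eigenvector equation and then (5.4), we find

$$\rho\ln\frac\tau\delta\ \ge\ \sum_{j,u}\psi_j(u)\,\frac1n\sum_wA_j(u,w)a_j(w)\ =\ \sum_j\theta_j\sum_ua_j(u)\psi_j(u)\ \ge\ \Big(\sum_j\theta_j\Big)\ln\frac{\alpha\tau}{\beta\delta}.$$

Letting $\delta\to0$ gives $\rho\ge\sum_j\theta_j$, a contradiction.

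The comparison functions used in this argument are at most $\tau\le1$, and the vectors $r$ have all coordinates at most $\beta\tau$. Since $\tau$ may be arbitrarily small, the last assertion follows. ∎

**COROLLARY 5.3.** *Let $X$ be finite with counting measure, let $f>0$, and let $c_j(x,y)=a_j(x)y$, where each $a_j$ is nonnegative and not identically zero. Let $\varepsilon>0$.*

(i) *For the definite range law, there is a schedule of ratio at most $\Lambda(k)+\varepsilon$ on all budgets $v\le C(U)$ sufficiently close to $C(U)$. No smaller constant than $\Lambda(k)$ has this property for all such problems.*

(ii) *For the exponential law, there is a schedule of ratio at most $\Lambda(k)+\varepsilon$ on all budgets whose components are all sufficiently large.*

*Proof.* Since $X$ is finite, the schedule (5.3) satisfies $p_r\le1$ for small $r$. Imposing the bound $p\le1$ can only increase $N$. Part (i) therefore follows from Theorem 5.2.

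For (ii), choose units so that $\sum_xa_j(x)=1$, and put

$$p=e^{-q},\qquad r_j=e^{-v_j},\qquad S_j(p)=\prod_{x:\,a_j(x)>0}p(x)^{a_j(x)}.$$

With the convention $0\cdot\infty=0$, the constraint $C_j(q)\le v_j$ becomes $S_j(p)\ge r_j$, and $F(q)=H(p)$. A weighted geometric mean is increasing, homogeneous and concave, hence superadditive. It is at most the corresponding arithmetic mean, so $S_j\le\kappa H$ for some $\kappa$. Theorem 5.2(a) applies, and $q=-\ln p_r$ is nonnegative when all $v_j$ are large. ∎

*Remark* 5.4. Theorems 3.3 and 4.1 show that the worst-case ratio under (A) and (B) has order exactly $\sqrt{k\log k}$. If $\mu$ is required to be nonatomic, Theorems 3.3 and 5.2(b) place it between $\Lambda(k)$ and $25\sqrt{k\log_24k}$. The construction in Theorem 4.1 does not transfer to that case, because withholding a small part of an expensive cell can then meet every lower requirement. The exact nonatomic order remains open, as does the order for the exponential law.
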